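# The Complexity of Minimizing Deterministic Weighted Automata under Partial Observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partially-observable deterministic weighted automaton (PODWA) sums integer weights along its run and reports only the interval in which the sum lies. Michaliszyn and Otop proved that state minimization of PODWA is NP-complete under three restrictions: weights are written in unary, they may not grow, and the result must be obtained by merging states. We determine the complexity without these restrictions. State minimization is $\Sigma_2^p$-complete for weights written in binary, and NP-complete if the input is written in unary. In both cases it is equally hard to approximate the least number of states within a factor $n^{1-\varepsilon}$, where $n$ is the number of input states. The lower bounds hold for two letters and two observations, with or without the merging restriction.

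## 1 Introduction

Weighted automata describe quantitative aspects of systems, such as cost or response time. The author of a specification often knows which values are acceptable but cannot give the exact value of each trace. Michaliszyn and Otop [5] introduced PODWA for this situation and examined whether such automata can be learned from queries.

Classical learning algorithms return minimal automata, so the complexity of minimization limits what they can achieve. Under partial observation, minimal automata are not unique and may need exponentially large weights. The paper [5] formulates the general minimization problem, but classifies only a restricted variant of it.

In this paper, we classify the general problem and show that even very rough approximation is as hard as exact minimization.

### 1.1 Our framework

We are given a PODWA and look for an equivalent one with few states. In *$O$-minimization*, the new automaton may have any transitions and any integer weights. In *$O$-minimization by merging*, it must be a quotient of the input, and its weights must be bounded by those of the input.

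A bound for the second problem does not automatically carry over to the first. An upper bound for $O$-minimization must control weights that are not bounded in advance. A lower bound must exclude automata unrelated to the input, including those that keep information in the accumulated value instead of the state.

### 1.2 Results

Our main result is Theorem 3, which states that:

- $O$-minimization is $\Sigma_2^p$-complete, and so is $O$-minimization by merging;
- $O$-minimization is NP-complete for unary inputs, with no bound on the output weights;
- for every $0<\varepsilon<1/2$, it is $\Sigma_2^p$-hard (NP-hard for unary inputs) to distinguish $n$-state PODWA that can be merged to at most $n^{\varepsilon}$ states from those with no equivalent PODWA of fewer than $n^{1-\varepsilon}$ states, even for two letters and two observations.

Returning the input is an $n$-approximation, so the exponent in the last statement is optimal.

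The upper bounds rest on two further results. First, equivalence is in PTime as soon as one of the two automata is unary, whereas [5] requires both to be. Second, weights of polynomial bit length suffice whenever a given transition structure can be made equivalent to a given PODWA. We also derive a conditional impossibility result for polynomial-time learners whose hypotheses are PODWA with few states.

### 1.3 Related work

The closest result is the NP-completeness of unary $O$-minimization by merging [5], proved by a reduction from graph coloring over a growing alphabet. Together with Zuckerman's theorem [12], that reduction already gives inapproximability of merging over growing alphabets. It gives no hardness for $O$-minimization (Example 1). We know of no earlier classification of the latter problem.

Minimization is NP-complete for deterministic Büchi automata [8] and for visibly pushdown automata [1]. Pitt and Warmuth [7] showed that the smallest DFA consistent with a sample cannot be approximated within any polynomial unless P = NP. A sample leaves most words unconstrained, while a PODWA prescribes an answer for every non-empty word. Deterministic one-counter automata, whose counter moves in unit steps, can be learned in polynomial time from minimal counterexamples and minimized up to a polynomial [4]. Corollary 1 shows that unit-weight PODWA behave differently when the output may use larger weights. Strong $\Sigma_2^p$-hardness of approximation for other minimization problems is due to Umans [11].

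Our proofs adapt several known techniques. Lemma 1 uses aggregation of integer equations [2]. The second-moment estimate in Lemma 2 is the one behind the leftover hash lemma [3]. Lemma 3 prunes a short list of prefixes in the manner of Ogiwara and Watanabe [6]. Encoding a witness so that few candidates remain to be checked appears in [10, 11].

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$. Numbers are written in binary unless stated otherwise.

*Automata.* A *structure* over an alphabet $\Sigma$ consists of a finite set of states $Q$, an initial state $p_0$, and a transition function $\delta\colon Q\times\Sigma\to Q$, which we extend to words. A *deterministic weighted automaton* (DWA) $\mathcal A$ is a structure with a weight function $\mathbf c\colon Q\times\Sigma\to\mathbb Z$. The value $\mathcal A(w)$ of $w\in\Sigma^+$ is the sum of the weights along the run on $w$.

*Observations.* A PODWA is a pair $\Lambda=(\mathcal A,S)$, where $S$ is a partition of $\mathbb Z$ into finitely many intervals, numbered from $0$ in increasing order. The *observation* of $w$ is the number of the interval containing $\mathcal A(w)$. Two PODWA are *equivalent* if they give the same observation to each non-empty word. A PODWA is *unary* if its weights and interval endpoints are written in unary.

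A *threshold* PODWA (called binary in [5]) has the intervals $(-\infty,0]$ and $(0,+\infty)$. We identify it with its DWA and say that it *accepts* the words of positive value. Our lower bounds use only the following consequence of equivalence. If $(\mathcal B,S')$ gives the same observations to $u$ and $v$ as a threshold PODWA $\mathcal A$, then

$$\mathcal A(u)>0\ge \mathcal A(v)\quad\Longrightarrow\quad \mathcal B(u)>\mathcal B(v).\tag{1}$$

*Known results.* Besides textbook material, we use three facts.

**Fact 1** ([5, Theorem 1]). Equivalence of PODWA is in coNP.

**Fact 2** ([9, Theorem 17.1]). Let $Ax\le b$ be an integer system in $t$ variables that has an integer solution. Let $\Delta\ge1$ bound the absolute values of the subdeterminants of $[A\ b]$. Then the convex hull of the integer solutions equals $\mathrm{conv}(Y)+\mathrm{cone}(Z)$ for finite sets $Y,Z$ of integer vectors with entries of absolute value at most $(t+1)\Delta$.

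If the entries of $[A\ b]$ have absolute value at most $W\ge1$, one can take $\Delta=(t+1)!\,W^{t+1}$, regardless of the number of inequalities. The vectors in $Y$ are themselves solutions.

**Fact 3** ([12], in gap form). For every $0<\eta<1/2$, it is NP-hard to distinguish $\nu$-vertex graphs $G$ with chromatic number $\chi(G)\le\nu^{\eta}$ from those with $\chi(G)\ge\nu^{1-\eta}$.

## 3 Our framework

The *$O$-minimization problem* asks, given $(\mathcal A,S)$ and $k$, whether some DWA $\mathcal B$ with at most $k$ states makes $(\mathcal B,S)$ equivalent to $(\mathcal A,S)$. In *$O$-minimization by merging*, $\mathcal B$ must satisfy two more conditions:

1. There is a map $f$ from the reachable states of $\mathcal A$ onto the states of $\mathcal B$ that preserves the initial state and satisfies $f(\delta_{\mathcal A}(p,a))=\delta_{\mathcal B}(f(p),a)$.
2. The largest absolute value of a weight in $\mathcal B$ is at most that in $\mathcal A$.

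If such $\mathcal B$ exists, we say that $(\mathcal A,S)$ *can be merged to $k$ states*. The definition in [5] phrases condition 1 as an equivalence, but the proof there uses it as stated here.

We write $\mathrm{opt}(\Lambda)$ for the least number of states of any PODWA equivalent to $\Lambda$, with arbitrary weights and intervals.

**Example 1.** The hard instances of [5] have letters $e_i^+,e_i^-$ for the edges $e_i$ of a graph. They accept exactly the words that start with $e_i^{\sigma}e_j^{\sigma'}$, where $j>i$, or $j=i$ and $\sigma\ne\sigma'$. Without the merging restriction, four states suffice for every graph. The first letter has weight $-3i-1$, and only $\sigma$ is remembered. The second letter has weight $3j$ if $\sigma'=\sigma$ and $3j+2$ otherwise, and it leads to a sink with zero weights.

### 3.1 Masking

Our reductions build automata that agree only on a set of well-formed words. We make them equivalent by adding large common weights, which cancel on that set and determine the observation everywhere else.

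A *test* is a tuple $\gamma=(\gamma_0,\dots,\gamma_{e-1})$ of functions $\Sigma^+\to\mathbb Z$, together with an integer $C\ge1$ such that $\gamma_i(w)\ge-C$ for all $i$ and $w$. Its *zero set* is $P=\{w:\gamma(w)=0\}$. A DWA *carries* $\gamma$ if each $\gamma_i$ is computed by some weight function on its structure. Put

$$\beta=2eC+1,\qquad \omega_i=\beta^e+\beta^i .$$

Fix $L\ge1$, and let $\mathcal E$ be a DWA that carries $\gamma$ and has all its values in $[0,L]$. Adding up weight functions gives a threshold PODWA $\mathcal E^\gamma$ on the same structure, with

$$\mathcal E^\gamma(w)=(L+1)\sum_i\omega_i\gamma_i(w)+\mathcal E(w).$$

On $P$, the values of $\mathcal E^\gamma$ and $\mathcal E$ coincide.

**Lemma 1.** *Let $\mathcal E_1,\mathcal E_2$ carry $\gamma$, have values in $[0,L]$, and be positive on the same words of $P$. Then $\mathcal E_1^\gamma$ and $\mathcal E_2^\gamma$ are equivalent.*

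*Proof.* If $\sum_i\omega_i\gamma_i(w)\ne0$, its sign determines both observations. So it suffices to show that the sum vanishes only on $P$.

Suppose that it vanishes. Since $\beta^e\le\omega_i\le2\beta^e$, its negative terms have total absolute value at most $2\beta^e eC$. Hence $\gamma_i(w)\le2eC$, and so $|\gamma_i(w)|<\beta$, for every $i$. If $\gamma(w)\neq0$, let $i$ be the least index with $\gamma_i(w)\ne0$. Reducing the sum modulo $\beta^{i+1}$ shows that $\beta$ divides $\gamma_i(w)$, a contradiction. ∎

## 4 Towards minimal PODWA

We first show how to verify a candidate automaton and how large its weights need to be. We then prove the main theorem and apply it to learning.

### 4.1 Equivalence

A minimal automaton for a unary PODWA may need exponential weights [5, Theorem 2]. We therefore have to compare a unary PODWA with an arbitrary one. We describe the runs with a given observation by a grammar and optimize over it by a Bellman–Ford iteration.

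**Theorem 1.** *Equivalence of two PODWA, at least one of which is unary, is in PTime.*

*Proof.* Let $(\mathcal A,S)$ be unary and $(\mathcal B,S')$ arbitrary. Let $R_j$ be the set of non-empty runs of the product of $\mathcal A$ and $\mathcal B$ whose $\mathcal A$-value lies in the $j$th interval of $S$. We view runs as words over transitions and give each transition its $\mathcal B$-weight. The PODWA are equivalent if and only if, for each non-empty $R_j$, the $j$th interval of $S'$ exists and contains the weights of all members of $R_j$. It suffices to compute the infimum of these weights, as the supremum is symmetric.

Since $(\mathcal A,S)$ is unary, $R_j$ is accepted by a pushdown automaton of polynomial size. It keeps the absolute $\mathcal A$-value on the stack and its sign in the state. In polynomial time we either find that $R_j$ is empty, or obtain a grammar for it in Chomsky normal form in which every nonterminal occurs in a complete derivation. Let $t$ be the number of nonterminals.

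The height of a derivation tree is the largest number of nonterminals on a branch. Let $m_h(X)$ be the least weight of a tree with root $X$ and height at most $h$, or $+\infty$ if there is none. The vector $m_{h+1}$ is obtained from $m_h$ by minimizing over productions. Finite entries of $m_h$ are sums of at most $2^h$ weights, so $m_1,\dots,m_{t+1}$ are computable in polynomial time.

If $m_{t+1}=m_t$, the sequence is constant from then on, and the infimum is the value of $m_t$ at the start symbol.

Otherwise, some $X$ has a tree of height at most $t+1$ and weight below $m_t(X)$. Take such a tree with the fewest nodes. Its height is $t+1$, so some branch repeats a nonterminal $X'$. Removing the part between the two occurrences leaves a smaller tree, whose weight must be at least $m_t(X)$. Thus the removed derivation $X'\Rightarrow^*uX'v$ has negative weight. Iterating it inside a complete derivation shows that the infimum is $-\infty$. ∎

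### 4.2 Size of weights

Each word imposes linear inequalities on the unknown weights of a structure. We replace these infinitely many inequalities by finitely many with short coefficients.

**Theorem 2.** *Let $(\mathcal A,S)$ be a PODWA and $\mathcal D$ a structure. If some weight function on $\mathcal D$ yields, with the intervals $S$, a PODWA equivalent to $(\mathcal A,S)$, then so does one whose bit length is polynomial in the sizes of $(\mathcal A,S)$ and $\mathcal D$.*

*Proof.* Let $T$ be the set of transitions of the product of $\mathcal A$ and $\mathcal D$. For $w\in\Sigma^+$, let $x(w)\in\mathbb N^T$ count the transitions of the run on $w$. By Euler's theorem, $x\in\mathbb N^T$ comes from a non-empty run ending in a state $v$ exactly when:

- its support $U$ is non-empty, and every transition of $U$ is reachable from the initial state within $U$;
- at each state $p$, outflow minus inflow equals $\mathbf 1[p\text{ is initial}]-\mathbf 1[p=v]$.

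Fix $I\in S$, a state $v$, and a set $U$ satisfying the first condition. Consider the system consisting of the flow equations, the constraints $x_t\ge1$ for $t\in U$ and $x_t=0$ for $t\notin U$, and the requirement that the $\mathcal A$-weight of $x$ lies in $I$. As $U$ and $v$ vary, the integer solutions of these systems form the set $\{x(w):\mathcal A(w)\in I\}$. For each system with an integer solution, Fact 2 gives sets $Y,Z$ of vectors of polynomial bit length.

Let $\bar x$ be the vector obtained from $x$ by summing the entries that belong to the same transition of $\mathcal D$. A weight function $\mathbf c$ on $\mathcal D$ gives $w$ the value $\mathbf c\cdot\overline{x(w)}$. By convexity, $\mathbf c$ yields an equivalent PODWA if and only if, for each of these systems,

- $\mathbf c\cdot\bar y\in I$ for all $y\in Y$;
- $\mathbf c\cdot\bar z\ge0$ for all $z\in Z$, if $I$ is bounded from below;
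- $\mathbf c\cdot\bar z\le0$ for all $z\in Z$, if $I$ is bounded from above.

This is a finite system of inequalities in $\mathbf c$, with polynomially many variables and coefficients of polynomial bit length. It has an integer solution by assumption. By Fact 2, it has one of polynomial bit length. ∎

### 4.3 Minimization

**Theorem 3.** *The $O$-minimization problem and $O$-minimization by merging are $\Sigma_2^p$-complete. For unary inputs, both are NP-complete.*

*Moreover, fix $0<\varepsilon<1/2$. For $n$-state threshold PODWA $\Lambda$ over $\{0,1\}$, it is $\Sigma_2^p$-hard, and NP-hard for unary $\Lambda$, to distinguish between the following cases:*

- **Yes:** *$\Lambda$ can be merged to at most $n^{\varepsilon}$ states.*
- **No:** *$\mathrm{opt}(\Lambda)\ge n^{1-\varepsilon}$.*

*Proof of the upper bounds.* We may assume that $k$ is at most the number of input states. Guess a DWA with at most $k$ states and weights of polynomial bit length. Such weights suffice by Theorem 2 for $O$-minimization, and by definition for merging. For merging, also guess the map $f$ and check conditions 1 and 2. Finally, check equivalence. This is in coNP by Fact 1, and in PTime for unary inputs by Theorem 1. ∎

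The gap statement implies the hardness of both problems, by taking $k=\lfloor n^{\varepsilon}\rfloor$. We prove it by two separate reductions.

#### Hardness for unary weights

The input automaton remembers $r$ vertices of a graph. Later it has to tell each of them from one of its neighbors, and for this their colors are enough. The vertices are presented as a product $Ha$ of a matrix and a vector. Averaging over $H$ will show that every automaton with few states yields large independent sets.

*The words.* Fix an integer $r\ge7/\varepsilon$ and put $d=3r+1$. Let $G$ be a $\nu$-vertex instance of Fact 3 with $\eta=1/r$. We assume that $\nu$ is large in terms of $r$, since the remaining instances can be solved directly.

Choose $q=2^s$ with $\nu\le q<2\nu$. Add isolated vertices to $G$ and identify its vertex set with the field $F$ of $q$ elements. We first work over the alphabet $\Gamma=F^2$.

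For $h,a\in F^d$, let $[h|a]$ be the word $(h_1,a_1)\cdots(h_d,a_d)$. Let $T(a)$ list the letters $(a_i,a_j)$ for all $(i,j)\in[d]^2$, in a fixed order. For a matrix $H\in F^{r\times d}$ with rows $H_1,\dots,H_r$, define

$$
\begin{aligned}
X(H,a)&=[H_1|a]\cdots[H_r|a]\;T(a),\\
Y(H,a,b)&=T(a)\,T(b)\;[H_1|a][H_1|b]\cdots[H_r|a][H_r|b],\\
P&=\bigl\{X(H,a)\,T(b)\,Y(H,a',b') : H\in F^{r\times d},\ \{a,b\}=\{a',b'\}\subseteq F^d\bigr\}.
\end{aligned}
$$

All words of $P$ have the constant length $L=3rd+4d^2$.

*The test.* In this paragraph, we identify $F$ with $\{0,\dots,q-1\}$ and compute in $\mathbb Z$. The test $\gamma$ has the following components:

- the function $|w|-L$;
- the difference of any two entries of $w$ that, in the pattern defining $P$, hold the same variable $H_{ij}$, $a_j$, $b_j$, $a'_j$ or $b'_j$;
- the functions $a_i+b_i-a'_i-b'_i$ and $a_ia_j+b_ib_j-a'_ia'_j-b'_ib'_j$ for $i,j\in[d]$, where each monomial is read from a single letter of the corresponding block $T(\cdot)$.

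Missing letters contribute $0$. The first two kinds of components vanish exactly on words that follow the pattern. If those of the third kind vanish too, then $a+b=a'+b'$, and the identity

$$(a-b)(a-b)^{\top}=2(aa^{\top}+bb^{\top})-(a+b)(a+b)^{\top}$$

gives $a-b=\pm(a'-b')$. Hence $\{a,b\}=\{a',b'\}$. The converse is clear, so the zero set of $\gamma$ is $P$.

Any automaton that counts positions up to $L$ carries $\gamma$, with weights that depend only on the position and the letter. There are constantly many components, and we can take $C=\max(L,2q^2)$. Thus masking produces weights of value polynomial in $q$.

*The automata.* Let $\lambda$ be a proper coloring of $G$ with $\chi$ colors. The DWA $\mathcal E_\lambda$ counts positions and enters a sink after $L$ letters. It splits every input into blocks according to the pattern.

- On the $i$th of the first $r$ blocks $[\cdot|\cdot]$, it computes the inner product $v_i\in F$ and then stores only $\lambda(v_i)$.
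- On the $i$th of the last $r$ pairs of blocks, it computes the two inner products $x_i,y_i\in F$. The last transition of the pair has weight $1$ if $x_i,y_i$ are adjacent and $\lambda(x_i)=\lambda(v_i)$. Then $x_i$ and $y_i$ are discarded.

All other weights are $0$, so all values lie in $[0,r]\subseteq[0,L]$. We keep only reachable states. A state consists of a position, at most $r$ colors, and at most two elements of $F$. Hence there are at most $(L+1)\chi^rq^2$ states.

The identity map $\mathrm{id}$ is a proper coloring. On a word of $P$ we have $v_i\in\{x_i,y_i\}$. If $x_i,y_i$ are adjacent, then $\lambda(x_i)=\lambda(v_i)$ holds exactly when $x_i=v_i$. So $\mathcal E_\lambda$ and $\mathcal E_{\mathrm{id}}$ agree on $P$, and by Lemma 1, $\mathcal E_\lambda^\gamma$ is equivalent to $\mathcal E_{\mathrm{id}}^\gamma$.

Moreover, $\mathcal E_\lambda^\gamma$ is obtained from $\mathcal E_{\mathrm{id}}^\gamma$ by merging. For condition 1, apply $\lambda$ to the stored vertices. For condition 2, it suffices to match each transition of $\mathcal E_\lambda$ with one of $\mathcal E_{\mathrm{id}}$ that has the same position, letter and weight. For weight $0$, any preimage will do. For weight $1$, take a preimage that stores $v_i=x_i$. It is reachable because $v_i$ is computed from a block of its own.

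The next lemma bounds the number of states of all equivalent automata. For $U\subseteq F$, let $\alpha(U)$ be the largest size of an independent subset of $U$. Put $\tau=\max_{U\ne\emptyset}|U|/\alpha(U)$.

**Lemma 2.** *Every PODWA that gives the same observations as $\mathcal E_{\mathrm{id}}^\gamma$ on $P$ has at least $\tau^r/2$ states.*

*Proof.* Let its DWA $\mathcal B$ have $k$ states, and put $N=q^r$. Since $\tau\le q$, we may assume $k\le N$. Let $V=\{a\in F^d:a_1=1\}$, so that $|V|=N^3$. For states $p,p'$ of $\mathcal B$ and a matrix $H$, define

$$V_{p,p'}=\{a\in V:\delta(p,T(a))=p'\},\qquad V^H_{p,p'}=\{a\in V_{p,p'}:\delta(p_0,X(H,a))=p\}.$$

For fixed $p$, the sets $V_{p,p'}$ partition $V$, and they do not depend on $H$. For fixed $H$, the sets $V^H_{p,p'}$ partition $V$ as well.

We claim that for $a,b\in V^H_{p,p'}$ and $i\in[r]$, the vertices $(Ha)_i$ and $(Hb)_i$ are not adjacent. Suppose that they are, and let

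$$u_1=X(H,a)T(b),\quad u_2=X(H,b)T(a),\quad z_1=Y(H,a,b),\quad z_2=Y(H,b,a).$$

The words $u_1z_1,u_2z_2$ are accepted, the words $u_2z_1,u_1z_2$ are not, and all four lie in $P$. Both $u_1$ and $u_2$ lead $\mathcal B$ to $p'$. Applying (1) with the suffix $z_1$ gives $\mathcal B(u_1)>\mathcal B(u_2)$, and with $z_2$ it gives the opposite inequality. This proves the claim.

Let $U$ attain $\tau$. By the claim, $\{Ha:a\in V^H_{p,p'}\}\cap U^r$ lies in a product of $r$ independent subsets of $U$. For $D\subseteq V$, write $\mu_H(D)=\max_{v\in F^r}|\{a\in D:Ha=v\}|$. We obtain

$$|\{a\in V:Ha\in U^r\}|\le\alpha(U)^r\sum_{p,p'}\mu_H(V_{p,p'}).\tag{2}$$

Now choose $H$ uniformly at random. Any two distinct vectors of $V$ are linearly independent, so the vectors $Ha$ for $a\in V$ are uniform and pairwise independent. For fixed $D$, the variable $Z_v=|\{a\in D:Ha=v\}|$ therefore has mean $|D|/N$ and variance at most $|D|/N$. By Jensen's inequality,

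$$\mathbb E\,\mu_H(D)\le\frac{|D|}{N}+\mathbb E\Bigl(\sum_v\bigl(Z_v-|D|/N\bigr)^2\Bigr)^{1/2}\le\frac{|D|}{N}+\sqrt{|D|}.$$

For each $p$, the Cauchy–Schwarz inequality then gives

$$\sum_{p'}\mathbb E\,\mu_H(V_{p,p'})\le N^2+\sqrt{kN^3}\le2N^2.$$

The left side of (2) has expectation $N^2|U|^r$. Hence $N^2|U|^r\le2kN^2\alpha(U)^r$, that is, $k\ge\tau^r/2$. ∎

*Proof of Theorem 3, unary lower bound.* Encode each letter of $\Gamma$ by $2s$ bits. Replace each state by a binary tree with $q^2-1$ inner nodes, and put the weight of a letter on its last bit. This preserves equivalence and merging. Conversely, a PODWA over $\{0,1\}$ induces one over $\Gamma$ with the same states, so Lemma 2 still applies.

Let $\Lambda$ be the encoding of $\mathcal E_{\mathrm{id}}^\gamma$. It can be written in unary in polynomial time, and its number of states satisfies

$$q^r\le n\le(L+1)q^{r+4}\le q^{r+5}.$$

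If $\chi(G)\le\nu^{1/r}$, then $\Lambda$ can be merged to $(L+1)\chi(G)^rq^4\le q^6$ states.

Suppose instead that $\chi(G)\ge\nu^{1-1/r}$. Color $G$ by repeatedly removing a largest independent set. Each step removes at least a $1/\tau$ fraction of the remaining vertices, so $\chi(G)\le\tau(1+\ln q)$. By Lemma 2, for large $q$,

$$\mathrm{opt}(\Lambda)\ge\frac{(q/2)^{r-1}}{2(1+\ln q)^r}\ge q^{r-2}.$$

Finally, $q^6\le n^{6/r}\le n^{\varepsilon}$ and $q^{r-2}\ge n^{1-7/(r+5)}\ge n^{1-\varepsilon}$. ∎

Without merging, the problem stays hard to approximate even for the smallest input weights.

**Corollary 1.** *Fix an integer $c\ge1$. Given $k$ and a threshold PODWA $\Lambda'$ over $\{0,1\}$ with weights in $\{-1,0,1\}$, it is NP-hard to distinguish the existence of an equivalent threshold PODWA with at most $k$ states (and arbitrary weights) from $\mathrm{opt}(\Lambda')>k^c$.*

*Proof.* Take $\Lambda$ as above with $r>6c+2$, and let $k=q^6$. The values of $\Lambda$ on words of length at most $2sL$ are polynomially bounded. All later weights are non-negative, so from then on positive values need not be distinguished. Tracking the state and the value therefore gives a polynomial-size DFA for the language of $\Lambda$, with a rejecting initial state. Give each transition from $p$ to $p'$ the weight $\mathbf 1[p'\text{ accepts}]-\mathbf 1[p\text{ accepts}]$. The weights telescope, so the resulting $\Lambda'$ is equivalent to $\Lambda$. ∎

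#### Hardness for binary weights

We reduce from the truth of a formula $\psi=\exists x\in\{0,1\}^{\nu}\,\forall y\;\varphi(x,y)$. The automaton reads a sequence of rounds. Each round presents $m$ slots of data and then asks about one bit, and on well-formed words all rounds have the same answer. A witness $x$ selects one slot per round so that some question always concerns a selected slot. If there is no witness, the questions can be arbitrary, and an automaton with few states can be misled in every round.

*Selecting slots.* Fix an integer $m\ge2/\varepsilon$. Let $h_1,\dots,h_R$ list all functions $\{0,1\}^{\nu}\to[m]$ that depend on at most $m^2$ bits. As $m$ is constant, $R$ is polynomial in $\nu$. For $j\in[m]^R$, let

$$\mathrm{Miss}(j)=\{x\in\{0,1\}^{\nu}:h_\rho(x)\ne j_\rho\text{ for all }\rho\in[R]\}.$$

**Lemma 3.** *The set $\mathrm{Miss}(j)$ has fewer than $m$ elements and is computable in polynomial time.*

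*Proof.* Let $W_i$ be the set of strings $u\in\{0,1\}^i$ such that $h_\rho(u)\ne j_\rho$ whenever $h_\rho$ depends only on the first $i$ bits. Suppose that $W_i$ contains $m$ distinct strings, and choose a distinguishing bit for each pair of them. Some $h_\rho$ depends only on the chosen bits and maps these strings onto $[m]$. One of them is then mapped to $j_\rho$, a contradiction. So $|W_i|<m$. Since $W_{i+1}\subseteq W_i\cdot\{0,1\}$, we can compute $W_0,\dots,W_\nu=\mathrm{Miss}(j)$ in turn. ∎

Call $j$ *safe* if for every $x\in\mathrm{Miss}(j)$ there is $y$ with $\neg\varphi(x,y)$. By Lemma 3, safety is in NP. The definition gives two properties:

- **(S1)** If $x$ is a witness for $\psi$ and $j$ is safe, then $j_\rho=h_\rho(x)$ for some $\rho$.
- **(S2)** If $\psi$ is false, then every $j$ is safe.

*The words.* Let $s\ge1$ be a parameter. A *data word* is a bit string

$$w=d_1t_1\cdots d_Rt_R\,z .$$

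Each $d_\rho$ consists of $m$ slots of $s$ bits. Each $t_\rho$ has $2ms$ bits, indexed by pairs $(l,\sigma)\in[ms]\times\{0,1\}$. Suppose that $t_\rho$ has a single $1$, at $(l,\sigma)$. Then round $\rho$ *queries* the slot containing position $l$, and it *succeeds* if $d_\rho[l]=\sigma$.

The Cook–Levin construction gives a CNF formula $\Phi_1(t_1,\dots,t_R,z)$, of size polynomial in $|\psi|$ and $s$, with the following property. It is satisfied by some $z$ exactly when each $t_\rho$ has a single $1$ and the sequence of queried slots is safe. This fixes the length of $z$.

Let $\Phi$ consist of $\Phi_1$ and the clauses

$$\bigl(t_\rho[l,\sigma]\wedge t_{\rho'}[l',\sigma']\wedge d_\rho[l]=\sigma\bigr)\ \to\ d_{\rho'}[l']=\sigma'$$

for all $\rho\ne\rho'$ and all $l,l',\sigma,\sigma'$. Given $\Phi_1$, these clauses say that either all rounds succeed or none does.

Let $g$ be the number of clauses of $\Phi$, and let $L$ be the length of a data word. Both are polynomial in $|\psi|$ and $s$, so we can fix $s=O(\log|\psi|)$ with $g+L+1\le2^s$. Put $K=2^{ms}$ and $M=K!$. Both $K$ and the bit length of $M$ are polynomial in $|\psi|$.

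Let $n_i(w)$ be the number of distinct literals of the $i$th clause that are true in $w$. It is an affine function of the bits of $w$. For $w\models\Phi$, define

$$\mathrm{enc}(w)=1^{Mn_1(w)-1}0\;\cdots\;1^{Mn_g(w)-1}0\;w,$$

and let $P=\{\mathrm{enc}(w):w\models\Phi\}$. These words are long, but the reduction never writes them down.

*The test.* Our automata start with $g$ states that read $g$ blocks from $1^*0$. They then count $L$ data bits and enter a sink. Every such automaton carries the following test $\gamma$, with $C=ML$.

- For $i\in[g]$, the component $\gamma_i$ gains $1$ for each letter of the $i$th block. It loses $M$ for each literal of the $i$th clause made true by a data bit.
- The component $\gamma_0$ loses $L$ at the end of the last block and gains $1$ for each later letter.

A non-empty word that ends before the first data bit has $\gamma_1>0$. For other words, $\gamma=0$ means that the blocks are followed by exactly $L$ bits $w$ and that the $i$th block has length $Mn_i(w)$. Blocks are non-empty, so this forces $n_i(w)\ge1$ for all $i$. Hence the zero set of $\gamma$ is $P$. Masking produces weights of polynomial bit length.

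*The automata.* Let $J=(J_1,\dots,J_R)$, where $J_\rho\subseteq[m]$. In round $\rho$, the DWA $\mathcal E_J$ stores the slots of $d_\rho$ listed in $J_\rho$, and it forgets them when the round ends. Reading a $1$ at position $(l,\sigma)$ of $t_\rho$ has weight $1$ if the bit $d_\rho[l]$ is stored and equals $\sigma$. All other weights are $0$, so all values lie in $[0,L]$. The number of states is at most $(g+L+1)\,2^{s\max_\rho|J_\rho|}$.

Let $\mathcal E$ be the automaton that stores all slots, and let $\Lambda=\mathcal E^\gamma$. It is computable in polynomial time, and its number of states satisfies $2^{ms}\le n\le2^{(m+1)s}$. For $w\models\Phi$, it accepts $\mathrm{enc}(w)$ exactly when all rounds succeed.

**Lemma 4.** *If $\psi$ is true, then $\Lambda$ can be merged to $2^{2s}$ states.*

*Proof.* Let $x$ be a witness, and put $J_\rho=\{h_\rho(x)\}$. Then $\mathcal E_J$ has at most $2^{2s}$ states.

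Let $w\models\Phi$. If no round succeeds, both $\mathcal E$ and $\mathcal E_J$ give $\mathrm{enc}(w)$ the value $0$. Otherwise all rounds succeed. By (S1), one of them queries a slot stored by $\mathcal E_J$, so both values are positive. By Lemma 1, $\mathcal E_J^\gamma$ is equivalent to $\Lambda$.

Forgetting the unselected slots gives condition 1 of merging. For condition 2, the test contributes the same weights to both automata, independently of the stored bits. On a $1$ at any position of $t_\rho$, the automaton $\mathcal E$ has transitions of both weights $0$ and $1$. Elsewhere, both $\mathcal E$ and $\mathcal E_J$ have weight $0$. So every weight of $\mathcal E_J^\gamma$ occurs in $\Lambda$. ∎

**Lemma 5.** *If $\psi$ is false, then $\mathrm{opt}(\Lambda)\ge K$.*

*Proof.* Suppose that an equivalent PODWA has a DWA $\mathcal B$ with $k<K$ states.

We first examine the initial blocks. From any state, the word $1^{M-1}$ leads to a cycle of $1$-transitions, because $M-1\ge k$. The length of this cycle is at most $k$, so it divides $M$. Consequently, from a fixed state, the word $1^{Ma-1}0$ leads to the same state for all $a\ge1$, and its weight is affine in $a$. Apply this to the $g$ blocks in turn. We obtain a state $p_*$ and integers $\ell_0,\dots,\ell_L$ such that, for all $w\models\Phi$,

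$$\mathcal B(\mathrm{enc}(w))=\mathrm{sc}(w),\qquad\text{where}\quad \mathrm{sc}(v)=\ell_0+\sum_{i\le|v|}\ell_i\,v[i]+\mathcal B_{p_*}(v).\tag{3}$$

Here $\mathcal B_{p_*}(v)$ is the weight of the run on $v$ from $p_*$. The *score* $\mathrm{sc}(v)$ is defined for all bit strings of length at most $L$. When a string is appended to $v$, the change in score depends only on that string, on $|v|$, and on $\delta(p_*,v)$.

We build strings $v^+,v^-$ of equal length round by round, starting from empty strings. We maintain that:

- they lead from $p_*$ to the same state;
- $\mathrm{sc}(v^+)\le\mathrm{sc}(v^-)$;
- they have the same strings $t_\rho$, each with a single $1$;
- all rounds of $v^+$ succeed, and no round of $v^-$ does.

For the next round, there are $K>k$ strings of length $ms$. So two distinct ones lead from the current state to a common state. Name them $d^+$ and $d^-$ so that $d^+$ changes the score by at most as much as $d^-$, comparing signed changes. Choose $l$ with $d^+[l]\ne d^-[l]$, and let $t$ have its single $1$ at $(l,d^+[l])$. Append $d^+t$ to $v^+$ and $d^-t$ to $v^-$. All four properties are preserved.

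After $R$ rounds, the sequence of queried slots is safe by (S2). Choose $z$ that satisfies $\Phi_1$ together with the common strings $t_\rho$. Then $w^+=v^+z$ and $w^-=v^-z$ both satisfy $\Phi$, and $\mathrm{sc}(w^+)\le\mathrm{sc}(w^-)$. By (3),

$$\mathcal B(\mathrm{enc}(w^+))\le\mathcal B(\mathrm{enc}(w^-)).$$

However, $\Lambda$ accepts $\mathrm{enc}(w^+)$ and does not accept $\mathrm{enc}(w^-)$. This contradicts (1). ∎

*Proof of Theorem 3, general lower bound.* We have $2^{2s}\le n^{2/m}\le n^{\varepsilon}$ and $K\ge n^{m/(m+1)}\ge n^{1-\varepsilon}$. By Lemmas 4 and 5, true formulas are mapped to Yes-instances and false formulas to No-instances. ∎

### 4.4 Active learning

Consider an algorithm that learns unary threshold PODWA over $\{0,1\}$. It accesses the target only through membership and equivalence queries, and it stops when a hypothesis is correct. It runs in *polynomial time* if, at every moment, the time used is polynomial in the unary size of the target and the length of the longest counterexample so far. Call it *state-efficient* if each of its hypotheses is a PODWA whose number of states is polynomial in the number of states of the target. The hypotheses may have weights written in binary.

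**Corollary 2.** *Unless P = NP, no deterministic state-efficient algorithm learns unary threshold PODWA over $\{0,1\}$ in polynomial time.*

*Proof.* Suppose that such an algorithm uses hypotheses with at most $k^c$ states on targets with at most $k$ states, for all $k\ge2$. Take the unary instance $\Lambda$ with $r>6c+2$, and simulate the algorithm on it. Answer membership queries by evaluating $\Lambda$.

If a hypothesis has more than $q^{6c}$ states, answer No. Otherwise, compare it with $\Lambda$ on all $q^{2L}$ words of length $2sL$. If they agree, answer Yes. If they do not, return a counterexample of that length and continue. Since $L$ is constant, the simulation reaches an answer in polynomial time.

On a Yes-instance, all replies are also valid for an equivalent target with at most $q^6$ states, so we never answer No. On a No-instance, Lemma 2 shows that agreement on the words of length $2sL$ requires at least $q^{r-2}>q^{6c}$ states, so we never answer Yes. ∎

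## 5 Conclusions

State minimization of PODWA is $\Sigma_2^p$-complete, and NP-complete for unary inputs. The complexity is the same with and without the merging restriction, and the hardness persists for approximation within $n^{1-\varepsilon}$. Unless P = NP, this also excludes deterministic polynomial-time learners that are state-efficient.

Corollary 2 does not cover learners whose hypotheses may grow with the weights of the target. For inputs with weights in $\{-1,0,1\}$, Corollary 1 makes every guarantee polynomial in the optimum NP-hard, but we have not determined the best ratio in terms of $n$.
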